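# Sharp Limits of Output-Feedback Control for Tubulin Transport in an Axon of Unpredictable Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping designs for axon growth actuate the soma, sense at the moving tip, and are analyzed under a small bound on the growth speed. We determine what feedback can guarantee for the underlying linear transport equation, with a homogeneous Dirichlet condition at the tip. The length is treated as an external signal in $[\underline l,\bar l]$, $0<\underline l<\bar l$, that is measured but not known in advance. Under any positive speed bound, the best uniform decay rate with sup-norm overshoot $M$ is asymptotic to $\frac{\pi D}{2\bar l^2}\ln M\,\ln\ln M$ as $M\to\infty$, where $D$ is the diffusivity. Noise-free output feedback from the length and the tip flux attains this law. However small the speed bound is, no nonanticipative controller with locally bounded inputs brings a nonzero state to rest in finite time for all motions. Without a speed bound, the achievable rates are bounded, and their supremum exceeds the intrinsic decay rate by a quantity of exact order $D/(\bar l-\underline l)^2$.

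## I. INTRODUCTION

An injured neuron regains its function only if its axon grows back to a target. The building material is tubulin, which is produced in the soma, transported along the axon, and assembled in the growth cone. Diehl, Henningsson, Heyden and Perna [6] describe this process by a parabolic PDE with a moving boundary. They point out that real axons alternate between growth, pause and retraction, so that a deterministic growth law describes a mean behavior.

Demir, Koga and Krstic introduced boundary control for this model, by state feedback [3] and then by output feedback [4]. Input delay and event-triggered implementations followed [5], [2]. The closed-loop results are local. The Lyapunov analysis in [4] uses two bounds on the motion, $l\le\bar l$ and $|\dot l|\le\bar v$, and it requires $\bar v\le D/(8\bar l)$. It is natural to ask whether this speed limit belongs to the method or to the problem.

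Other results on moving domains use additional knowledge of the motion. The Stefan design in [11] relies on a monotone interface. The designs in [10], [13] and the null controllability theorem in [15] concern a prescribed smooth motion. On a fixed interval, backstepping gives the rate $\lambda$ with overshoot $e^{C\sqrt\lambda}$, and also gives finite-time stabilization [1]. Limits that hold for all causal controllers have been studied for uncertain finite-dimensional systems [17]. We know of none for a moving boundary.

This paper establishes such limits for the linear transport equation, with the length regarded as an unpredictable signal between two positive bounds. We show that a speed bound is needed for arbitrarily fast uniform decay, but that it need not be small. Under any speed bound we find the exact asymptotic trade-off between rate and overshoot, and we prove that finite-time stabilization is impossible.

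The trade-off has a simple origin. With overshoot $M$, the soma can act usefully on the tip only after a delay $\delta=\bar l^2/(\pi D\ln M)$. During this delay, an unforeseen retraction regenerates a fraction of order $\sqrt\delta$ of the error. This suggests the rate $\ln(1/\delta)/(2\delta)$, which we prove to be asymptotically optimal.

The delay is computed by a Poisson integral, as in Bode-type limitations [8]. The design multiplies the tip flux by a cutoff, as in the flatness method [14], and chooses the cutoff in the spirit of the multipliers in [7], [16]. The impossibility proofs use alternating sums of closed-loop solutions over many motions. These sums cancel everything the controller did before the latest retraction.

Section II states the problem and Section III gives the estimator. Section IV proves the rate–overshoot law. Sections V and VI treat finite-time control and unbounded speed, and Section VII concludes.

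## II. MODELING OF AXON GROWTH

Let $u(x,t)$ be the tubulin error, $l(t)$ the axon length and $U(t)$ the soma input. We study
$$u_t=Du_{xx}-au_x-gu,\qquad u_x(0,t)=U(t),\qquad u(l(t),t)=0,\tag{1}$$
with $D>0$ and $a,g\in\mathbb R$. The measurements are those of [4], namely $l(t)$ and $y(t)=u_x(l(t),t)$.

System (1) is the PDE of [4] with a homogeneous tip condition. It also arises exactly when the growth cone is retained. For a given motion, the mass balances in [6] show that the difference $(e,e_{\rm c})$ of two concentration fields obeys the PDE in (1), with
$$e(l,t)=e_{\rm c},\qquad l_{\rm c}\dot e_{\rm c}=(a-gl_{\rm c}-\dot l)e_{\rm c}-De_x(l,t),$$
where $l_{\rm c}$ is the cone length. Differentiation shows that $m=\int_x^le\,dx'+l_{\rm c}e_{\rm c}$ solves the same PDE. Hence so does
$$u=m+l_{\rm c}m_x=m-l_{\rm c}e,\tag{2}$$
which vanishes at the tip.

**Assumption 1.** The length is locally Lipschitz and $\underline l\le l(t)\le\bar l$, where $0<\underline l<\bar l$.

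**Assumption 2.** For a given $\bar v>0$, $|\dot l(t)|\le\bar v$ almost everywhere.

Initial states $u_0$ are continuous and vanish at the tip. Inputs are measurable and locally bounded. The solution is then unique, continuous up to the boundary and smooth inside, and $u_x$ is continuous up to the tip for $t>0$ [12]. We write $\|\cdot\|$ for the spatial supremum norm.

A *controller* assigns an input to each pair $(u_0,l)$ so that, for every $t$, the input on $[0,t]$ depends only on $u_0$ and $l|_{[0,t]}$. This covers every well-posed deterministic causal feedback, including nonlinear and dynamic ones. An *output feedback* is a controller that uses only the past of $l$ and $y$. A controller *guarantees* $(M,\lambda)$ if
$$\|u(\cdot,t)\|\le Me^{-\lambda t}\|u_0\|\tag{3}$$
for all $t\ge0$, all $u_0$ and all admissible motions.

**Control Design Task:** Find the supremum $\Lambda(M)$ of the rates that controllers guarantee with overshoot $M$, and the corresponding supremum $\Lambda_{\rm o}(M)$ for output feedback.

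Let $\lambda_0=g+a^2/(4D)$ be the intrinsic decay rate. Put $v=e^{\lambda_0t-ax/(2D)}u$, and measure length in units of $\bar l$ and time in units of $\bar l^2/D$. Then
$$v_t=v_{xx},\qquad v(l(t),t)=0,\qquad l\le1,\tag{4}$$
and $v_x(0,t)$ can serve as the input. The speed bound becomes $V=\bar v\bar l/D$ and the rate becomes $(\lambda-\lambda_0)\bar l^2/D$. The overshoot changes by a bounded factor. The proofs in Sections IV–VI use these units.

## III. STATE ESTIMATION DESIGN

We first show that estimation needs no speed bound.

**Lemma 1.** *Under Assumption 1, for every $\tau>0$ the signals $l,y,U$ on $[\tau/2,\tau]$ determine $u(\cdot,\tau)$. With or without Assumption 2,*
$$\Lambda_{\rm o}(M)\le\Lambda(M)\le\Lambda_{\rm o}(2M).$$

*Proof.* On the fixed interval $(0,2\bar l)$, run the observer
$$\hat u_t=D\hat u_{xx}-a\hat u_x-g\hat u+Dy(t)\,\delta_{x=l(t)},$$
with $\hat u_x(0,t)=U(t)$, $\hat u(2\bar l,t)=0$ and $\hat u(\cdot,\tau/2)=0$. The extension of $u$ by zero solves the same equation and boundary conditions. Thus $u-\hat u$ solves a homogeneous time-invariant problem in which the motion does not appear. At time $\tau$ it is analytic in $x$, and it equals the known function $-\hat u$ on $(\bar l,2\bar l)$. This determines it.

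Now let a controller guarantee $(M,\lambda)$. Apply $U=0$ on $[0,\tau]$, where $e^{(|g|+|\lambda|)\tau}\le2$. Then start that controller from the recovered state. By the maximum principle, the resulting output feedback guarantees $(2M,\lambda)$. ∎

## IV. OUTPUT-FEEDBACK CONTROL UNDER A SPEED BOUND

**Theorem 1.** *Consider (1) with all motions that satisfy Assumptions 1 and 2. Then*
$$\lim_{M\to\infty}\frac{\Lambda(M)}{\ln M\,\ln\ln M}=\lim_{M\to\infty}\frac{\Lambda_{\rm o}(M)}{\ln M\,\ln\ln M}=\frac{\pi D}{2\bar l^{\,2}}.$$

In particular, every decay rate is achievable under every speed bound. The limit does not depend on $\bar v$, $\underline l$, $a$ or $g$. Arbitrarily slow and small motions therefore already destroy the rate of order $(\ln M)^2$ that is available on a fixed interval.

The rest of this section proves the theorem. By Lemma 1 it suffices to treat $\Lambda$. We fix $\kappa>0$ and $0<\varepsilon\le1/30$, let $E$ be large, and set
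$$\delta=\frac1{\pi E},\qquad\eta=\varepsilon\delta,\qquad\lambda=\kappa E\ln E,\qquad\text{so that}\quad e^{\lambda\delta}=E^{\kappa/\pi}.\tag{5}$$
Positive constants $C,c$ may change from line to line and do not depend on $E$.

### A. The delay from soma to tip

Let $h(\omega)=(\sqrt{|\omega|/2}-E)^+$ and
$$\Phi(p)=\frac{2p}\pi\int_0^\infty\frac{h(\omega)}{\omega^2+p^2}\,d\omega,\qquad\operatorname{Re}p>0.$$

**Lemma 2.** *For $\operatorname{Re}p\ge\gamma>0$,*
$$\operatorname{Re}\Phi(p)\ge(\operatorname{Re}\sqrt p-E)^+,\qquad\operatorname{Re}\Phi(p)\ge\Phi(\gamma),$$
$$\delta\gamma\,(1-\gamma^2E^{-4})\le\Phi(\gamma)\le\delta\gamma.$$

*Proof.* The function $\operatorname{Re}\Phi$ is the Poisson integral of $h$, and $\operatorname{Re}\sqrt p$ is that of $\sqrt{|\omega|/2}$. This gives the first bound.

The function $h$ is a positive mixture of indicators of sets $\{|\omega|>r\}$. On $\operatorname{Re}p\ge\gamma$, the harmonic measure of each such set is smallest at $p=\gamma$. This gives the second bound.

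Finally, $h$ vanishes for $|\omega|\le2E^2$, and $\int_0^\infty h\omega^{-2}d\omega=1/(2E)$. These facts give the last two bounds. ∎

For a solution $w$ that vanishes at $x=1$, denote the tip flux by $j_w(t)=-w_x(1,t)$.

**Lemma 3.** *Let $w$ solve the heat equation on $(0,1)\times(0,\infty)$, with zero initial data and $w(1,t)=0$. Suppose that $|w|\le e^Eb$ and $|j_w|\le b$ at all times. Then, for large $E$,*
$$|j_w(t)|\le e^{-cE}b\qquad\text{for }t\le(1-\varepsilon)\delta.$$

*Proof.* The Laplace transforms satisfy $\hat j_w(p)=\hat w(0,p)\sqrt p/\sinh\sqrt p$. Hence $Q(p)=\hat j_w(p+1)/\sqrt{p+1}$ is bounded and analytic on $\operatorname{Re}p\ge0$, and the two hypotheses give $|Q(i\omega)|\le Cbe^{-h(\omega)}$. For such a function, $\ln|Q|$ is at most the Poisson integral of its boundary values [9]. Thus $|Q|\le Cbe^{-\operatorname{Re}\Phi}$.

Let $\theta=\varepsilon/3$ and $\gamma=\theta E^2$. On $\operatorname{Re}p=\gamma$, Lemma 2 gives
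$$\operatorname{Re}\Phi(p)\ge(1-2\theta)\delta\gamma+\theta(\operatorname{Re}\sqrt p-E)^+.$$
Laplace inversion on this line yields, for $t\le(1-\varepsilon)\delta$,
$$|j_w(t)|\le CE^3b\,e^{\gamma(t-(1-2\theta)\delta)}\le CE^3b\,e^{-\theta^2E/\pi}.\qquad∎$$

### B. Control design

We first construct a decaying trajectory for a frozen length $\ell$, in the coordinate $\xi=\ell-x$. Put
$$\delta_1=\delta+\eta,\qquad N(r)=\max\{\|r\|,\sqrt E\,\|r\|_{L^1}\}.$$

**Lemma 4.** *Let $\ell\in[\underline l,1]$, $r\in C[0,\ell]$, and let $E$ be large. There is a solution $Y$ of the heat equation on $|\xi|\le1$, $t>0$, that depends linearly on $r$, equals $r$ on $(0,\ell)$ at $t=0$, and has $Y_\xi(\ell,\cdot)$ bounded on bounded time intervals. It satisfies*
$$|Y(\xi,t)|\le E^Ce^Ee^{-3\lambda t/2}N(r).\tag{6}$$
*If in addition $|\xi|\le Vt$, then*
$$|Y(\xi,t)|\le C\frac{\ln E}{\sqrt E}\,e^{-\lambda(t-\delta_1)}e^{-\lambda|t-\delta_1|/2}N(r).\tag{7}$$

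*Proof.* Let $k_n=(n-\frac12)\pi/\ell$ for $n\ge1$, and expand $r=\sum\alpha_n\sin k_n\xi$. Then $|\alpha_n|\le CE^{-1/2}N(r)$. The free solution
$$F=\sum\alpha_ne^{-k_n^2t}\sin k_n\xi$$
is the heat evolution of the reflected periodic extension of $r$. Therefore
$$|F|\le\|r\|\min\{1,|\xi|/\sqrt t\},\qquad F_\xi(\ell,t)=0.\tag{8}$$

Fix a smooth probability density $\beta$ supported in $[0,1]$, with Laplace transform $\hat\beta$. For $\operatorname{Re}p>-2\lambda$, define
$$R(p)=\hat\beta(\eta p)\,e^{\Phi(2\lambda)-\Phi(p+2\lambda)},\qquad S(p,\xi)=\frac{\sinh(\sqrt p\,\xi)}{\sqrt p}.$$
Note that $R(0)=1$ and that $S$ is entire in $p$. Set $Y=F-G_E$, where
$$G_\gamma(\xi,t)=\sum_n\frac{\alpha_nk_n}{2\pi i}\int_{\operatorname{Re}p=\gamma}\frac{R(p+k_n^2)}{p+k_n^2}\,S(p,\xi)\,e^{pt}\,dp.$$

We have $|S|\le|\xi|e^{|\xi|\operatorname{Re}\sqrt p}$, and $\operatorname{Re}\sqrt p$ does not decrease when a positive number is added to $p$. Put $E'=E+2\lambda\delta=E+O(\ln E)$. Lemma 2 gives
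$$|R(p+k_n^2)S(p,\xi)|\le\frac{CK|\xi|e^{E'|\xi|}}{(1+\eta|p+k_n^2|)^4},\tag{9}$$
with $K=e^{2\lambda\delta_1}$ for $\operatorname{Re}p>-2\lambda$ and $K=1$ for $\operatorname{Re}p\ge0$. In the second case, average the first two bounds of Lemma 2 with weights $|\xi|$ and $1-|\xi|$.

Any exponent can replace $4$ in (9). Hence $G_E$ is a smooth solution of the heat equation on $|\xi|\le1$. Moving the contour to the right shows that it vanishes at $t=0$.

The $k_n$ with $k_n^2\in[X,X+E]$, $X\ge0$, have sum at most $C(E+\sqrt X)$. Thus, for $|\gamma|\le2\lambda$,
$$\sum_nk_n(1+\eta|\gamma+k_n^2|)^{-2}\le CE.\tag{10}$$
Suppose also that $|\gamma+k_n^2|\ge1$ for all $n$. Since $\int_{\mathbb R}|1+i\omega|^{-1}(1+\eta|\omega|)^{-2}d\omega\le C\ln E$, (9) and (10) imply
$$|G_\gamma|\le CK\sqrt E\,\ln E\;|\xi|e^{E'|\xi|}e^{\gamma t}N(r).\tag{11}$$

For $t\le\delta_1$, the bounds (6) and (7) follow from (8) and from (11) with $\gamma=E$.

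For $t\ge\delta_1$, choose $\gamma\in[-2\lambda+1,-2\lambda+3]$ at distance at least $1$ from all $-k_n^2$, and shift the contour there. The residue at $-k_n^2$ is exactly the $n$th mode of $F$. So
$$Y=\sum_{k_n^2>-\gamma}\alpha_ne^{-k_n^2t}\sin k_n\xi-G_\gamma.$$
In the sum, $e^{-k_n^2t}\le Ce^{\gamma t}(1+\eta|\gamma+k_n^2|)^{-2}$. By (10) and (11),
$$|Y|\le C\sqrt E\,\ln E\;|\xi|\,e^{E'|\xi|+3t}e^{-2\lambda(t-\delta_1)}N(r).$$
This gives (6). If $|\xi|\le Vt$, then $E|\xi|e^{E'|\xi|+3t}\le Ce^{CE(t-\delta_1)}$. Since $\lambda/E\to\infty$, (7) follows. ∎

The controller launches one such trajectory at each time $t_n=n\eta$. Define the residual
$$r_n=v(\cdot,t_n)-\sum_{m<n}Y_m(\cdot,t_n).$$
Let $Y_n(x,t)=Y(l(t_n)-x,\,t-t_n)$, where $Y$ is given by Lemma 4 for $\ell=l(t_n)$ and $r(\xi)=r_n(\ell-\xi)$. The control law is
$$v_x(0,t)=\sum_{m\le n}\partial_xY_m(0,t),\qquad t_n<t\le t_{n+1}.\tag{12}$$
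It is nonanticipative and linear in the state.

### C. Stability analysis

Let $\kappa<\pi/2$, and choose $\varepsilon$ with $(1+2\varepsilon)\kappa<\pi/2$. We claim that, for large $E$,
$$N(r_n)\le N(r_0)e^{-\lambda t_n}\qquad\text{for all }n.\tag{13}$$

Assume (13) up to $n$. On $[t_n,t_{n+1}]$, the function $z=v-\sum_{m\le n}Y_m$ solves the heat equation, with zero initial data and $z_x(0,t)=0$. Assumption 2 gives $|l(t)-l(t_m)|\le V(t-t_m)$, so (7) applies at the tip. Since $\lambda\eta\ge1$, we have $\sum_me^{-\lambda|t-t_m-\delta_1|/2}\le C$. The tip values of $z$ are therefore bounded by
$$b=CE^{-1/2}\ln E\;e^{\lambda\delta_1}N(r_0)e^{-\lambda t_n}.$$

The maximum principle gives $|z|\le b$. A possible discontinuity at the corner $(l(t_n),t_n)$ is harmless because $z$ is bounded. To the left of $x_0=l(t_n)-V\eta$, comparison with error functions gives $|z|\le2be^{-(x_0-x)^2/(4\eta)}$. Hence $\|z\|_{L^1}\le Cb\sqrt\eta$. As $r_{n+1}=z(\cdot,t_{n+1})$,
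$$N(r_{n+1})\le Cb\le C\ln E\;E^{(1+2\varepsilon)\kappa/\pi-1/2}\,N(r_0)e^{-\lambda t_{n+1}}.$$
The exponent of $E$ is negative, so (13) follows.

Summing (6) and using $N(r_0)\le\sqrt E\|v_0\|$, we obtain
$$\|v(\cdot,t)\|\le E^Ce^Ee^{-\lambda t}\|v_0\|.$$
Take $E=(1-\varepsilon)\ln M$, and then let $\kappa\uparrow\pi/2$ and $\varepsilon\downarrow0$. This proves the lower bound in Theorem 1.

### D. Differences of closed-loop solutions

Fix an arbitrary controller and an initial state with $l(0)=1$. From now on, $\xi=1-x$.

A *retraction* is a symmetric tent function $\sigma(t)\ge0$ of height at most $1-\underline l$. Under Assumption 2 we take its slopes to be $\pm V$. Given successive retractions $\sigma_1,\dots,\sigma_n$, let $v^I$ be the closed-loop solution for the motion $1-\sum_{i\in I}\sigma_i$. We call
$$v=2^{-n}\sum_{I\subset\{1,\dots,n\}}(-1)^{|I|}v^I$$
a *difference*. The case $n=0$ is the solution for the resting tip. A difference inherits any bound on $|v^I|$ that is common to all motions. After its last retraction, it solves (4) with $l=1$.

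Append a retraction $\sigma$ supported on $[s,s+\tau]$. The new difference is $v^+=(v-v')/2$, where $v'$ is the sum defining $v$ with $\sigma$ included in every motion. Nonanticipation gives $v'(\cdot,s)=v(\cdot,s)$, and $v'$ vanishes at the retracted tip. Thus
$$v^+(\cdot,s)=0,\qquad v^+=v/2\quad\text{on }\xi=\sigma(t).$$
This does not require the controller to be linear.

For $t\ge s$, split
$$v^+=w+z.\tag{14}$$
Here $w$ solves the heat equation on $(0,1)$, with $w(\cdot,s)=0$, $w(1,t)=0$ and $w(0,t)=v^+(0,t)$. It carries the controller's reaction to $\sigma$. The remainder $z$ vanishes at $t=s$ and at $x=0$, and equals $v/2-w$ on $\xi=\sigma(t)$.

The method of images gives
$$|w|\le C\,\xi\,e^{-1/(20(t-s))}\sup|w(0,\cdot)|\qquad(\xi\le\tfrac12,\ t-s\le1).\tag{15}$$

**Lemma 5.** *Let $\sigma$ have slopes $\pm V$, and let $b>0$.*

*(a) If $|z|\le b\sigma$ on $\xi=\sigma(t)$, then $|z|\le b\xi$ everywhere.*

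*(b) There are $c,T_0>0$, depending only on $V$, such that if $z\ge b\sigma$ on $\xi=\sigma(t)$, then*
$$z(1-\xi,s+T)\ge cb\,\tau^2T^{-3/2}\xi\qquad\text{for }2\tau\le T\le T_0,\ 0\le\xi\le\sqrt T.$$

*Proof.* Part (a) is the maximum principle.

For (b), take $s=0$. Let $Z$ solve the heat equation on $\xi>0$, with zero initial data and $Z(0,t)=\sigma(t)$. Then
$$Z_\xi=-\int_0^t\dot\sigma(t')\,\frac{e^{-\xi^2/(4(t-t'))}}{\sqrt{\pi(t-t')}}\,dt'.$$
So $|Z_\xi|\le2V\sqrt{\tau/\pi}\le1$ during the retraction, and $Z\le2\sigma$ on $\xi=\sigma(t)$.

Let $Z^0\le Z$ be the corresponding solution on $0<\xi<1$ that vanishes at $\xi=1$. By comparison, $z\ge bZ^0/2$. Moreover $Z^0$ is the time convolution of $\sigma$ with
$$P(\xi,t)=\sum_{n\in\mathbb Z}\frac{\xi+2n}{\sqrt{4\pi t^3}}\,e^{-(\xi+2n)^2/(4t)}.$$
For small $t$ and $\xi^2\le2t$, pairing $n$ with $-n$ shows that $P\ge c\xi t^{-3/2}$. Since $\int\sigma=V\tau^2/4$, (b) follows. ∎

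The next lemma passes from the tip flux to the layer swept by a retraction.

**Lemma 6.** *Let $f$ solve the heat equation on $(0,1)\times(t-\eta,t+\eta]$ and vanish at $x=1$. Suppose $|f|\le e^{2E}b$ there, and $|j_f|\le b$ on $[t,t+\eta]$. Then, for large $E$ and $0\le\xi\le V\eta$,*
$$|j_f'(t)|\le CE^3b,\qquad|f(1-\xi,t)-\xi j_f(t)|\le CbE^3\xi^3e^{CE^{3/2}\xi}.$$
*In particular, $|f(1-\xi,t)|\le e^{C\sqrt E}b\,\xi$.*

*Proof.* Reflect $f$ oddly across $x=1$. Apply the interior gradient estimate $k$ times, on cylinders of radius comparable to $\min\{1/k,\sqrt{\eta/k}\}$. On $[t,t+\eta]$ this gives
$$|\partial_x^kf(1,\cdot)|\le e^{2E}b\,(C(k+E))^k.$$
Let $n=\lceil E\rceil$. Taking $k=2m+1$, we get $|j_f^{(m)}|\le b(Cm)^{2m}$ for $m\ge n$.

For small $c$, the Taylor polynomial of $j_f$ of degree $n-1$ at $t$ therefore differs from $j_f$ by at most $b$ on $[t,t+c/E]$. It is thus bounded by $2b$ there. Markov's inequality states that a polynomial of degree at most $n$ on an interval of length $L$ satisfies $\sup|P'|\le2n^2L^{-1}\sup|P|$. Iterating it gives $|j_f^{(m)}(t)|\le b(CE^3)^m$ for $1\le m<n$.

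Insert both derivative bounds in the spatial Taylor series
$$f(1-\xi,t)=\sum_{m\ge0}j_f^{(m)}(t)\frac{\xi^{2m+1}}{(2m+1)!}.\tag{16}$$
The claims follow. ∎

### E. Optimality of the rate

Let $\kappa>\pi/2$, and choose $\varepsilon$ with $(1-3\varepsilon)\kappa>\pi/2$. Take $u_0=\bar l-x$, and scale $v$ by a constant so that $v_0\ge1-x$. To finish the proof of Theorem 1, it suffices to show that, for large $E$, no controller achieves
$$|v|\le e^{E-\lambda t}\quad\text{for all admissible motions}.\tag{17}$$

Suppose that one does. Let $\mathcal F$ be the family of differences whose retractions last at most $\eta$ and are each preceded by a rest of length at least $\eta$. For $v\in\mathcal F$, let $t_v$ be the end of its last retraction plus $\eta$, with $t_v=\eta$ if there is none. Define
$$A=\sup\{e^{\lambda t}|j_v(t)|:\ v\in\mathcal F,\ t\ge t_v\}.$$
By (17) and the gradient estimate, $A<\infty$. For the resting tip, comparison with $1-x$ and (15) give $j_v(\eta)\ge1/2$. So $A\ge1/2$. Consequently Lemma 6 applies to every $v\in\mathcal F$ at every $t\ge t_v$, with $b=Ae^{-\lambda t}$.

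Let $B$ be the supremum of $e^{\lambda s}b$ over all $v\in\mathcal F$, $s\ge t_v$ and $b>0$ such that $v$ or $-v$ is at least $b\xi$ throughout
$$s\le t\le s+\eta,\qquad0\le\xi\le V\eta.$$
Clearly $B\le A$.

*Step 1: the controller reacts late.* Append to $v\in\mathcal F$ a retraction that starts at $s\ge t_v$ and lasts at most $\eta$. Use (14), and put $\rho=Ae^{-\lambda s}$. We claim that
$$|w|\le e^{-cE}\rho\,\xi\qquad\text{for }s\le t\le s+(1-2\varepsilon)\delta,\ \xi\le V\eta.\tag{18}$$

By (17), $|w|\le2e^E\rho$. Since $\varepsilon\le1/30$, (15) gives $|w|\le\rho\xi$ near the tip up to time $s+2\eta$. Lemmas 6 and 5(a) then give $|z|\le e^{C\sqrt E}\rho\xi$ at all times.

After time $s+2\eta$ we have $|j_{v^+}|\le\rho$, because $v^+\in\mathcal F$. Hence $|j_w|\le e^{C\sqrt E}\rho$ at all times. Lemma 3 improves this to $|j_w|\le e^{-cE}\rho$ up to time $s+(1-\varepsilon)\delta$, where we may take $c\le1/2$. Lemma 6, applied to $w$ extended by zero for $t<s$, yields (18).

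*Step 2: $B\ge E^{-7}A$.* Choose $v\in\mathcal F$ and $s\ge t_v$ with $|j_v(s)|\ge\rho/2$. The two signs are treated alike, so let $j_v(s)>0$. Put $\tau=E^{-4}$. Lemma 6 gives $v\ge\rho\xi/4$ for $s\le t\le s+\tau$ and $\xi\le V\tau$.

Append a retraction on $[s,s+\tau]$. By (18), $z\ge\rho\sigma/10$ at the tip. Lemma 5(b) and (18) give
$$v^+\ge(cE^{-13/2}-e^{-cE})\rho\,\xi\ge E^{-7}\rho\,\xi$$
for $s+2\eta\le t\le s+3\eta$ and $\xi\le V\eta$. This proves the claim.

*Step 3: amplification.* Choose $v,s,b$ in the definition of $B$ with $e^{\lambda s}b\ge B/2$, say with the positive sign. By Step 2, $b\ge E^{-7}\rho/2$. The right side of (18) is therefore exponentially small compared with $b\xi$.

Append a retraction on $[s,s+\eta]$. Then $z\ge b\sigma/4$ at the tip. Put $s'=s+(1-3\varepsilon)\delta$. Lemma 5(b) and (18) give
$$v^+\ge cE^{-1/2}b\,\xi\qquad\text{for }s'\le t\le s'+\eta,\ \xi\le V\eta.$$
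Since $s'\ge t_{v^+}$, the definition of $B$ and (5) imply
$$B\ge cE^{(1-3\varepsilon)\kappa/\pi-1/2}B.$$
The exponent is positive and $0<B<\infty$, so this fails for large $E$. Theorem 1 is proved. ∎

## V. IMPOSSIBILITY OF FINITE-TIME CONTROL

The next theorem assumes no uniform bound on the inputs or on the settling time.

**Theorem 2.** *Consider (1) with all motions that satisfy Assumptions 1 and 2. For every controller, every initial length and every $u_0\not\equiv0$, there is an admissible motion for which $u(\cdot,t)\not\equiv0$ at all $t\ge0$.*

*Proof.* We may modify the controller so that it applies zero input from the first time the state vanishes. The state then remains zero. Call a motion on $[0,t_0]$ *active* if the state at $t_0$ is nonzero.

*Step 1.* We show that the continuations of an active motion cannot all be bounded by one constant $M$ and all vanish by one time $T$.

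Suppose they are. If the tip is at $\underline l$, first move it outward briefly, so that the state stays nonzero. Then let it rest, rescale the resting length to $1$, and form differences from this history as in Section IV-D.

The flux of the resting solution $v$ cannot vanish identically. Otherwise (16), analyticity in $x$ and continuity in $t$ would make the state zero. So there are $s_0$ and $b_0>0$ such that, up to sign, $v\ge b_0\xi$ near $(\xi,t)=(0,s_0)$.

For a large integer $n_0$, put
$$\nu_n=n+n_0,\qquad\tau_n=\frac1{60\,\nu_n\ln\nu_n},\qquad s_{n+1}=s_n+2\tau_n,\qquad b_{n+1}=\frac{b_n}{\nu_n}.$$
Let $v^{(n)}$ be the difference with retractions on $[s_i,s_i+\tau_i]$ for $i<n$. We claim that
$$v^{(n)}\ge b_n\xi\qquad\text{for }s_n\le t\le s_n+\tau_n,\ \xi\le V\tau_n.\tag{19}$$

This holds for $n=0$. Assume it for $n$, and split $v^{(n+1)}=w+z$. Up to time $s_n+3\tau_n$ and for $\xi\le1/2$, (15) gives
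$$|w|\le CM\nu_n^{-\nu_n}\xi\le b_0\nu_n^{-(n+1)}\xi\le b_{n+1}\xi.$$
Hence $z\ge b_n\sigma/4$ at the tip. Lemma 5(b) gives
$$z\ge cb_n\sqrt{\tau_n}\,\xi\ge2b_{n+1}\xi$$
on $[s_{n+1},s_{n+1}+\tau_n]$ for $\xi\le V\tau_n$. All these inequalities hold for every $n$ once $n_0$ is large. This proves (19).

Since $\sum\tau_n=\infty$, some $s_n$ exceeds $T$. But all differences vanish after $T$, which contradicts (19).

*Step 2.* Suppose that all continuations of an active motion vanish by time $T$. By Step 1, every active extension of it has continuations with arbitrarily large states. We can thus choose successive extensions, to times $t_1<t_2<\dots<T$, with $\|v(\cdot,t_k)\|\ge k$.

Their union, continued by a constant, is an admissible motion. By nonanticipation its solution is unbounded on $[0,T]$. This is impossible for a locally bounded input.

Every active motion therefore has an active extension that is one time unit longer. Concatenating such extensions proves the theorem. ∎

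## VI. CONTROL WITHOUT A SPEED BOUND

**Theorem 3.** *Consider (1) with all motions that satisfy Assumption 1, and let $J=\bar l-\underline l$. There is an absolute constant $C_*$ such that*
$$\lambda_0+\frac{\pi^2D}{J^2}\le\sup_M\Lambda_{\rm o}(M)=\sup_M\Lambda(M)\le\lambda_0+\frac{C_*D}{J^2}.$$

The equality follows from Lemma 1. We prove the two inequalities in turn.

### A. Control design and stability analysis

In the units of (4), fix $0<\lambda<\pi^2/J^2$. Put $x_i=\underline l-i\Delta$, where $\Delta>0$ is so small that $x_5>0$ and $\mu=\pi^2/(J+6\Delta)^2>\lambda$. The weight
$$W(x)=\sin\big(\sqrt\mu\,(\max\{x,x_4\}-x_5)\big)$$
is positive on $[0,1]$. Fix a continuous cutoff $0\le\theta\le1$ that equals $1$ on $[0,x_3]$ and $0$ beyond $x_2$.

We describe one sampling period $[0,\tau]$, starting from a state $f$ with $|f|\le W$. Let $j$ be the flux at $x_1$ of the free solution on $(0,x_1)$ with data $\theta f$, a Neumann condition at $0$ and a Dirichlet condition at $x_1$. The data vanish near $x_1$, so $|j|\le Ce^{-c/\tau}$, with constants independent of $\tau$.

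Let $0\le\chi\le1$ be of Gevrey order $3/2$, equal to $1$ on $[0,2\tau/3]$ and to $0$ near $\tau$. Following [14], let $Y$ be the free solution up to time $\tau/2$, and afterwards
$$Y=\sum_{m\ge0}(\chi j)^{(m)}(t)\frac{(x_1-x)^{2m+1}}{(2m+1)!}.$$
Since $j$ is analytic for $t>0$, we have $|(\chi j)^{(m)}|\le C_\tau^{m+1}(m!)^{3/2}$ on $[\tau/2,\tau]$. The series therefore converges and continues the free solution. It is bounded, together with $Y_x(0,\cdot)$, uniformly in $f$, and it vanishes at $\tau$. We apply the input $v_x(0,t)=Y_x(0,t)$.

Extend $Y$ by zero beyond $x_1$. This creates a point source of strength $|\chi j|$ at $x_1$. Let $Y'$ be the Neumann solution on $x>0$ with the opposite source and zero initial data. Then $|Y'|\le Ce^{-c/\tau}$.

The function $z=v-Y-Y'$ solves the heat equation, with $z_x(0,t)=0$, initial data $(1-\theta)f$ and tip values $-Y'$. Its initial data vanish on $[0,x_3]$, so $|z|\le Ce^{-c/\tau}$ on $[0,x_4]$. For $x\ge x_4$, comparison gives $|z|\le e^{-\mu t}W+Ce^{-c/\tau}$. Thus, for small $\tau$,
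$$|v(\cdot,\tau)|\le(e^{-\mu\tau}+Ce^{-c/\tau})W\le e^{-\lambda\tau}W.$$
The construction is linear in $f$, and its constants do not depend on the motion. Repeating it proves the lower bound.

### B. Upper bound on the rate

Rescale (4) so that the swept interval is $(-1,1)$, and put $d(x)=1-|x|$. Suppose a controller guarantees a rate $\lambda\ge0$ in these units. We must bound $\lambda$ by an absolute constant.

Start from $u_0=\bar l-x$, and form differences with retractions of any slope. Fix $q$, to be chosen below. Let $A$ be the supremum of
$$e^{\lambda s}d(b)^q\Big|\int_b^0v(x,s)\,dx\Big|$$
over all differences $v$, all $b\in(-1,1)$, and all $s$ from the end of the last retraction on. Then $0<A<\infty$. For $\psi$ of bounded variation with compact support in $(-1,1)$, integration by parts gives
$$\Big|\int v(x,s)\psi\,dx\Big|\le Ae^{-\lambda s}[\psi],\qquad[\psi]:=\int d(x)^{-q}|d\psi|.\tag{20}$$

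Let $H$ be the heat evolution on $\mathbb R$ of the indicator of a centered interval. Let $\chi\in C_c^\infty(-1,1)$ equal $1$ on that interval. Differentiate $\int v(x,s+t)\chi(x)H(x,\tau-t)\,dx$ in $t$ and apply (20). This gives
$$\Big|\int v(x,s)\chi H(x,\tau)\,dx\Big|\le Ae^{-\lambda s}\Theta,\tag{21}$$
$$\Theta:=e^{-\lambda\tau}[H(\cdot,0)]+\int_0^\tau[2\chi'H_x+\chi''H]\,dt.$$

Now append, at time $s$, a retraction to the point $b$ whose duration $\tau'$ tends to zero. All solutions involved are uniformly bounded. At interior points $x<b$, we have $v^+(x,s+\tau')\to0$, because $v^+$ starts from zero. At points $x>b$, comparison from the turning time gives
$$|v'(x,s+\tau')|\le C\operatorname{erfc}\big((x-b)/\sqrt{2\tau'}\big)\to0.$$
Hence $v^+(\cdot,s+\tau')\to\frac12v(\cdot,s)\mathbf 1_{(b,1)}$ in $L^1(-1,1)$.

Apply (21) to $v^+$ for two values of $b$ and subtract. We find that (21) holds with the integral restricted to any subinterval, at the cost of a factor $4$.

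The function $H(\cdot,\tau)$ is positive and decreasing in $|x|$. If $\chi=1$ between $b$ and $0$, the second mean value theorem therefore gives
$$\Big|\int_b^0v(x,s)\,dx\Big|\le4Ae^{-\lambda s}\frac{\Theta}{H(b,\tau)}.\tag{22}$$
It remains to choose $H,\chi,\tau$, for each $b$, so that $d(b)^q\Theta/H(b,\tau)\le1/8$. Then (22) gives the contradiction $A\le A/2$.

*Case $d:=d(b)\le1/2$.* Let $H(\cdot,0)$ be the indicator of $\{d(x)\ge5d/4\}$, and let $\tau=3d^2/(32q)$. Let $\chi=1$ on $\{d(x)\ge3d/4\}$ and $\chi=0$ on $\{d(x)\le2d/3\}$, with $|\chi^{(i)}|\le Cd^{-i}$.

The Gaussian formula gives $H(b,\tau)\ge cq^{-1/2}e^{-q/6}$. On the support of $\chi'$, it gives $|\partial_x^iH|\le Cq^Cd^{-i}e^{-2q/3}$ for $i\le2$ and $t\le\tau$. Hence, with absolute constants,
$$\frac{d^q\,\Theta}{H(b,\tau)}\le Cq^C\Big(\big(\tfrac45\big)^qe^{q/6}+\big(\tfrac32\big)^qe^{-q/2}\Big).$$
Since $\ln\frac54>\frac16$ and $\ln\frac32<\frac12$, we can fix an absolute $q$ that makes this at most $1/8$.

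*Case $d(b)>1/2$.* Use the functions $H$ and $\chi$ of the case $d=1/2$, with a new $\tau$. We have $H(b,\tau)\ge c\sqrt\tau\,e^{-1/(256\tau)}$, while the integral in $\Theta$ is at most $C\tau^{-C}e^{-1/(64\tau)}$. Fix an absolute $\tau$ for which this integral is at most $H(b,\tau)/16$. The term $e^{-\lambda\tau}[H(\cdot,0)]$ obeys the same bound once $\lambda$ exceeds an absolute constant.

Such a $\lambda$ is therefore impossible, and Theorem 3 is proved. ∎

**Remark.** The upper bounds in Theorems 1 and 3 use only the PDE, the tip condition, nonanticipation and the initial state $u_0=\bar l-x$. In (2), this state corresponds to $e(\cdot,0)\equiv1$, and $\|u\|\le(\bar l+2l_{\rm c})\|e\|$. Both upper bounds therefore also hold for the concentration error in the model with a growth cone, when the motion is external.

## VII. CONCLUSIONS

We have determined the role of the growth-speed assumption for linear tubulin transport with an unpredictable length. Noise-free estimation from the tip does not need it. Control at arbitrary uniform rates does need it, but any finite bound suffices. Under such a bound, the best rate is asymptotic to $\frac{\pi D}{2\bar l^2}\ln M\ln\ln M$, and finite-time stabilization is impossible.

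These limits concern guarantees that hold for every admissible motion. They do not restrict a design that predicts the length from an exactly known growth law. The optimal constant in Theorem 3, the effect of sensor noise, and matching controllers for the model with a growth cone remain open.
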